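# Varying Coefficient Linear Discriminant Analysis with an Unobserved Exposure Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic discriminant rules require the exposure variable that drives the heterogeneity to be recorded. This paper studies sparse varying coefficient LDA when it is never observed. We assume a uniform exposure, a well-conditioned but otherwise arbitrary covariance function, a dimension $p$ at most polynomial in $n$, and a mean curve that separates exposures and does not turn back. The benchmark is the Bayes rule that sees the exposure. Let $K$ be the ratio of the upper and lower Lipschitz constants of the mean curve. We determine the minimax excess risk, up to logarithmic factors, for fixed $K$ with Hölder means and for growing $K$ with Lipschitz means. The lower bounds require nondegeneracy conditions, such as $K$ exceeding a constant, and they hold even if the training exposures are revealed. For fixed $K$ a polynomial-time rule is optimal. If, in addition, the mean moves at speed of order $\sqrt p$ and is smoother than Lipschitz, hiding the exposure adds only $s/p$ to the rate, where $s$ is the sparsity. For growing $K$ and $p\ge n$, we give low-degree evidence that consistent classification can be possible but computationally hard.

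## 1 Introduction

Consider a label $Y\in\{0,1\}$ with equal prior probabilities, a covariate $X\in\mathbb R^p$ and an exposure variable $U\in[0,1]$. The varying coefficient LDA model is
$$
X\mid U=u,Y\ \sim\ \mathcal N\big(\mu(u)+(Y-\tfrac12)\delta(u),\ \Sigma(u)\big).
$$
With $\beta(u)=\Sigma(u)^{-1}\delta(u)$, the oracle rule is
$$
\psi^*(X,U)=\mathbb I\{\beta(U)^\top(X-\mu(U))\ge0\}.
$$
When the parameters are constant and $\beta$ is sparse, the minimax theory is due to Cai and Zhang (2019). For dynamic data, Jiang, Chen and Leng (2020) proposed a local linear programming rule, Bao and Liu (2022) a spline least squares rule, and Ouyang et al. (2024) a rule based on supervised principal components.

All three dynamic rules need $U$ for every training and test observation. Yet the source of heterogeneity, such as biological age or disease stage, is often unmeasured. Bao and Liu (2022, Section 4.2) suggested estimating it as a linear index of recorded variables. We ask whether it needs to be recorded at all.

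We observe $n$ independent copies of $(X,Y)$. The excess risk of a possibly randomized rule $\psi$ is
$$
\mathcal E(\psi)=\mathbb P(\psi(X)\ne Y)-\mathbb P(\psi^*(X,U)\ne Y).
$$
Suppose that $\beta$ has $s$ active coordinates of smoothness $d$, and that $\mu$ is bi-Lipschitz with constants $\omega$ and $K\omega$. Under the conditions of Section 3, we show that the minimax excess risk is, up to logarithmic factors,
$$
\mathfrak r(h)=\min\{1,\ s\,n^{-2d/(2d+1)}+s\,h^2\}.\tag{1.1}
$$
The first term is the usual cost of sparse varying coefficients; see Klopp and Pensky (2015) for regression. Our subject is the second term, in which $h$ is the resolution at which a new exposure can be learned. For Lipschitz means,
$$
h=\frac1\omega+\frac Kn+\Big(\frac{Kp}{n\omega^4}\Big)^{1/5}.
$$
For fixed $K$ we also find $h$ for every order of smoothness of the means, and attain it in polynomial time. For growing $K$ our optimal rule uses exhaustive search, and our polynomial-time rule replaces $K$ by $K^2$ in the last term. When $p\ge n$, a low-degree lower bound matches the resulting polynomial-time threshold for consistency.

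The exponent $1/5$ has a simple origin when $K$ is fixed. Exposures $h$ apart have means about $\omega h$ apart, and about $nh$ observations lie near each. In high dimension, assigning a new point to one of two such groups requires $(\omega h)^4\gtrsim p/(nh)$. The difficulty is to reach this bound without knowing the groups. The distance $\omega h$ may be far below $p^{1/4}$, the resolution of a comparison between two observations.

Bing and Wegkamp (2023) obtained minimax rates for LDA with linear latent factors, where the optimal boundary is one hyperplane. Latent positions have been estimated from pairwise affinities by Giraud, Issartel and Verzelen (2023), and from noisy curves by Khoo et al. (2024). Feng (2023) used local principal components in nonlinear factor models. The gap between $K$ and $K^2$ is known for mixtures of $K$ Gaussians (Even, Giraud and Verzelen, 2024), and our low-degree argument adapts theirs to a continuous curve with labels. We are not aware of an earlier minimax theory for dynamic discriminant analysis with a latent exposure.

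Section 2 describes the procedure, Section 3 states the results, and Section 4 gives two extensions. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Put $\ell=\log n$ and $\varrho(u,v)=\|\mu(u)-\mu(v)\|$. Positive constants $c,C$ may change between lines. We write $x\lesssim y$ if $x\le Cy$, and $x\lesssim_\ell y$ if $x\le\ell^Cy$. The two-sided versions are $\asymp$ and $\asymp_\ell$. All statements are for sufficiently large $n$.

## 2 Varying coefficient LDA via exposure recovery

The first half of the sample is used to build a map $\hat u:\mathbb R^p\to[0,1]$. It is divided into batches of size $n_1=\lfloor n/(10\ell)\rfloor$, and every step uses a new batch. Let $\Omega=K\omega$ be the Lipschitz constant of $\mu$. If a step is undefined, the output is arbitrary.

### 2.1 Multiscale estimation of distances

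At scale $R$ we hold a batch of *landmarks*. Each landmark $k$ has a function $\hat d_k$ such that $\hat d_k(X)$ estimates $\min\{\varrho(U,U_k),20R\}$. We start with $R=\Omega$ and $\hat d_k=0$, and halve $R$ until a final scale $R_*$, as follows.

1. In a new batch, put $\mathcal N_k=\{i:\hat d_k(X_i)\le18R\}$. Use $\mathcal N_k$ to build a local distance estimator $\hat\varrho_k(x,x')$.
2. Take another batch as the new landmarks. For each new landmark $k'$, choose the old landmark $k$ that minimizes $\hat d_k(X_{k'})$. Set $\hat d_{k'}(x)=\min\{\hat\varrho_k(x,X_{k'}),10R\}$ if $\hat d_k(x)\le14R$, and $\hat d_{k'}(x)=10R$ otherwise.

We use two local estimators. Put $\eta=1/100$ and $m_R=\lfloor\eta n_1R/(2\Omega)\rfloor$. For $i\in\mathcal N_k$, choose two other distinct indices $i',i''\in\mathcal N_k$ and let
$$
\hat\tau_i=\langle X_i-X_{i'},X_i-X_{i''}\rangle,\qquad \mathbf G=(\langle X_i,X_j\rangle)_{i,j\in\mathcal N_k}-\operatorname{diag}(\hat\tau_i).
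$$
Diagonal corrections of this kind come from clustering (Royer, 2017; Abbe, Fan and Wang, 2022).

**Spectral estimator.** Let $\Pi$ be the centering projection on $\mathbb R^{\mathcal N_k}$, and let $\mathbf X$ be the centered data matrix. Let $\mathbf Q,\Lambda$ collect the eigenvectors and eigenvalues of $\Pi\mathbf G\Pi$ for eigenvalues at least $\vartheta=\eta^2m_RR^2$. Set
$$
\mathbf F=\Lambda^{-1/2}\mathbf Q^\top,\qquad \hat\varrho_k(x,x')=\|\mathbf F\mathbf X(x-x')\|.
$$

**Search estimator.** Fix $m\le m_R$. For subsets $J,J'\subseteq\mathcal N_k$ of size $m$, put $G(J,J')=a^\top\mathbf Ga$ with $a=(\mathbf 1_J-\mathbf 1_{J'})/m$. Choose a maximal family $\mathcal J$ whose distinct members satisfy $G(J,J')\ge9\eta^2R^2$. Let $J(x)\in\mathcal J$ minimize
$$
\|x-\bar X_J\|^2-m^{-2}\textstyle\sum_{i\in J}\hat\tau_i,\tag{2.1}
$$
where a bar denotes an average. Set $\hat\varrho_k(x,x')=G(J(x),J(x'))^{1/2}$.

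### 2.2 From distances to the exposure

Write $x\sim_Rx'$ if some landmark at scale $R$ has $\max\{\hat d_k(x),\hat d_k(x')\}\le3R$. Let $R'$ be the scale in $[8AR_*,16AR_*)$, where $A$ is the constant in (C5) below. Form a graph on a new batch, with edges given by $\sim_{R_*}$.

Given $x$, delete all vertices $i$ with $X_i\sim_{R'}x$. Let $\mathcal D(x)$ be the set of all vertices, deleted or not, outside the largest remaining component. Choose a vertex $i_0$ minimizing $|\mathcal D(X_{i_0})|$, and set
$$
\hat u(x)=\begin{cases}|\mathcal D(x)|/n_1,&\mathcal D(x)\cap\mathcal D(X_{i_0})\ne\emptyset,\\ 1-|\mathcal D(x)|/n_1,&\text{otherwise.}\end{cases}\tag{2.2}
$$
Thus we cut the curve at $x$ and count the observations on one side. For smooth means, Lemma B.3 refines $\hat u$ by projecting on estimated tangents.

### 2.3 Data-driven discriminant procedure

Let $h$ bound the error of $\hat u$. For each observation in the second half, draw $V_i$ uniformly from $[\hat u(X_i)-4h,\hat u(X_i)+4h]\cap[0,1]$. This randomization controls the dependence between the estimated exposure and the noise in $X_i$.

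Put $L_n=\lceil(n/\ell)^{1/(2d+1)}\rceil$. Let $B(v)$ list the functions $(L_nv-k)^t\,\mathbb I\{k\le L_nv<k+1\}$ for $0\le k<L_n$ and $0\le t\le2\lceil d\rceil$. Define
$$
f_\gamma(x,v)=\gamma_{(0)}^\top B(v)+\textstyle\sum_{j=1}^px_j\gamma_{(j)}^\top B(v).
$$
With $\mathbb P_n$ the average over the second half and $\lambda_n=C\sqrt{\ell/(nL_n)}$, solve the convex problem
$$
\hat\gamma\in\arg\min_{\|\gamma\|_1\le n^3}\ \mathbb P_n\{\log(1+e^{f_\gamma})-Yf_\gamma\}+\lambda_n\sum_{j=1}^p\|\gamma_{(j)}\|_1.
$$
For a new $X$, draw $V$ in the same way with $2h$ in place of $4h$. The rule is $\hat\psi(X)=\mathbb I\{f_{\hat\gamma}(X,V)\ge0\}$.

## 3 Theoretical results

Fix $D,M\ge2$ and $1\le d_0\le d$. Let $\mathcal W^d$ contain the functions whose derivatives of orders $0,\dots,t=\lceil d\rceil-1$ are bounded by $D$, the last being $(d-t)$-Hölder with constant $D$.

- **(C1)** The eigenvalues of $\Sigma(u)$ lie in $[\lambda_0,\lambda_1]$, where $0<\lambda_0\le1\le\lambda_1$.
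- **(C2)** $U$ is uniform on $[0,1]$ and independent of $Y$.
- **(C3)** Every $\mu_j$ is in $\mathcal W^{d_0}$. The function $\beta$ is supported on a set $S$ of size at most $s$, and $\mu_j,\beta_j\in\mathcal W^d$ for $j\in S$.
- **(C4)** $M^{-1}\le\|\beta(u)\|\le M$ for all $u$, and $p\le n^M$.
- **(C5)** For all $u\le t\le v$,
$$
\omega(v-u)\le\varrho(u,v)\le\Omega(v-u),\qquad \max\{\varrho(u,t),\varrho(t,v)\}\le A\varrho(u,v).
$$
Here $1\le\omega\le\sqrt p$ and $\Omega=K\omega\le D\sqrt p$.

As in Bao and Liu (2022), $\Sigma$ need only be measurable. Their smoothness condition corresponds to $d_0=d$. Condition (C2) puts the latent variable on its quantile scale. The second part of (C5) is the classical bounded turning condition. It holds if distances increase along the curve, and it is automatic when $A\ge K$.

Let $\mathcal P$ be this class and $\mathcal R_n=\inf_{\hat\psi}\sup_{\mathcal P}\mathbb E\mathcal E(\hat\psi)$. Define $\mathcal R_n^{\rm tr}\le\mathcal R_n$ in the same way, for rules that also receive the training exposures. Constants may depend on $d,d_0,D,M,\lambda_0,\lambda_1,A$, and procedures are tuned using the class parameters. Only the lower bounds need the next condition, in which $A_0$ is a sufficiently large constant depending on $d_0$.

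- **(C6)** $p\ge\ell^2$, $\ 2\le s\le p/2$, $\ \Omega\le\sqrt p$ and $\min(A,K)\ge A_0$.

Call $\hat u$ *$h$-accurate* if, with probability at least $1-n^{-5}$ over the first half, one choice of $U^\circ\in\{U,1-U\}$ satisfies $\mathbb P(|\hat u(X)-U^\circ|>h\mid\text{first half})\le n^{-10}$. The following proposition reduces classification to exposure recovery.

**Proposition 3.1.** *Under (C1)–(C4), if $\hat u$ is $h$-accurate, then*
$$
\mathbb E\mathcal E(\hat\psi)\lesssim s(\ell/n)^{2d/(2d+1)}+sh^2.
$$

### 3.1 Regular drift regime

Define
$$
h_0=\Big(\frac p{n\omega^4}\Big)^{1/5},\qquad b=\Big(\frac\omega{\sqrt p}\Big)^{1/(d_0-1)},\qquad h_{\rm reg}=\frac1\omega+h_0\min\Big\{1,\Big(\frac{h_0}b\Big)^{3/2}\Big\}.
$$
When $d_0=1$, put $b=0$ and read the minimum as $1$.

**Theorem 3.1.** *Assume (C1)–(C5) with $K$ fixed, and let the constants depend on $K$. A polynomial-time rule satisfies $\sup_{\mathcal P}\mathbb E\mathcal E(\hat\psi)\lesssim_\ell\mathfrak r(h_{\rm reg})$. If (C6) also holds, then*
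$$
\mathfrak r(h_{\rm reg})\lesssim\mathcal R_n^{\rm tr}\le\mathcal R_n\lesssim_\ell\mathfrak r(h_{\rm reg}).
$$

**Remark 3.1.** The mean curve is nearly straight on intervals much shorter than $b$, so smoothness helps when $h_0<b$. Lemma B.7 shows that $\mathfrak r(0)$ is a lower bound even when every exposure is observed. Up to logarithms, hiding the exposure therefore costs nothing once $h_{\rm reg}\lesssim n^{-d/(2d+1)}$.

If $\omega\asymp\sqrt p$ and $d_0>1$, then $b\asymp1$ and $h_{\rm reg}\asymp p^{-1/2}$. This gives the following corollary.

**Corollary 3.1.** *Under (C1)–(C6), with $K$ fixed, $d_0>1$ and $\omega\asymp\sqrt p$,*
$$
\mathcal R_n\asymp_\ell\min\{1,\ sn^{-2d/(2d+1)}+s/p\}.
$$

In this regime the risk can decrease with $p$, because coordinates outside $S$ reveal which hyperplane to use.

### 3.2 Irregular drift regime

We now let $K$ grow while $A$ stays fixed. Put
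$$
h_{\rm irr}=\frac1\omega+\frac Kn+K^{1/5}h_0,\qquad h_{\rm poly}=\frac Kn+\min\Big\{\frac{\sqrt K}\omega+K^{2/5}h_0,\ \frac{p^{1/4}}\omega\Big\}.
$$

**Theorem 3.2.** *Under (C1)–(C5), $\mathcal R_n\lesssim_\ell\mathfrak r(h_{\rm irr})$. If also $d_0=1$ and (C6) holds, then $\mathcal R_n^{\rm tr}\gtrsim\mathfrak r(h_{\rm irr})$.*

**Theorem 3.3.** *Under (C1)–(C5), a polynomial-time rule has expected excess risk $\lesssim_\ell\mathfrak r(h_{\rm poly})$. If the training exposures are given, a polynomial-time rule has expected excess risk $\lesssim_\ell\mathfrak r(h_{\rm irr})$.*

The next theorem addresses the difference between these two guarantees.

**Theorem 3.4.** *Assume (C1)–(C6), $p\ge n$ and $\omega K^{d_0}\le\sqrt p$. Suppose that an integer $T\ge\ell$ satisfies*
$$
\omega^4\le cT^{-20}p\min\{1,K^2/n\}
$$
*with $c$ sufficiently small. There are a set $\mathcal H$ of coordinates and a prior giving mass $1-o(1)$ to $\mathcal P$, under which the following hold.*

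1. *Let $f$ be a polynomial of degree at most $T$ in the $\mathcal H$-coordinates of $X_1,\dots,X_n,X_{\rm new}$. Its coefficients may be arbitrary functions of the labels and the other coordinates. Then $\mathbb E(f-U_{\rm new})^2\gtrsim1$.*
2. *For any trained rule $\hat\psi$, an estimator of $U_{\rm new}$ with mean squared error at most $C\,\mathbb E\mathcal E(\hat\psi)+1/n$ can be computed from $n$ evaluations of $\hat\psi$.*

**Remark 3.2.** Assume (C6), with $d_0=1$, bounded $s$, $p\ge n$, $\omega\ge\ell^C$ and $K\le n/\ell^C$. Up to logarithms, consistency becomes possible at $\omega^4=pK/n$. Our polynomial-time rule becomes consistent at $\omega^4=p\min(1,K^2/n)$. Below that level, low-degree polynomials fail at a task that any consistent classifier solves. This is evidence of hardness, not a proof against all polynomial-time algorithms.

The gap also occurs when $d_0=d$. Take $s=2$, $p=n$, $K=n^{1/(4d)}$ and $\omega=K^{3/8}$. Then $\mathcal R_n\lesssim_\ell K^{-1/5}$, while Theorem 3.4 applies with $T\asymp K^{1/40}$.

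## 4 Extensions

### 4.1 Drift in the covariance function

The exposure may be visible in the correlations rather than the means. Let $\Gamma(u)=\mathbb E[XX^\top\mid U=u]$. We apply the recovery procedure to $XX^\top$.

**Corollary 4.1.** *Assume (C1)–(C4) and $\sup_u\|\mu(u)\|\le M$. Suppose that $\Gamma$ is continuously differentiable and that, for some $\omega\asymp\sqrt p$ and fixed $K,b_0>0$,*
$$
\omega|u-v|\le\|\Gamma(u)-\Gamma(v)\|_F\le K\omega|u-v|,
$$
*with $\|\Gamma'(u)-\Gamma'(v)\|_F\le\omega$ whenever $|u-v|\le b_0$. Then a polynomial-time rule satisfies*
$$
\mathbb E\mathcal E(\hat\psi)\lesssim_\ell sn^{-2d/(2d+1)}+s/p.
$$

No sparsity or parametric form of $\Sigma$ is assumed, and $p$ may be any fixed power of $n$.

### 4.2 Multivariate exposure variable

Suppose that the model depends on a vector of exposures through a scalar index with a continuous distribution. If (C1)–(C5) hold on the quantile scale of that index, our upper bounds apply unchanged. They depend neither on the dimension of the vector nor on the form of the index.

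## 5 Discussion

Under a drift condition, high-dimensional covariates can replace the exposure variable in dynamic LDA. Theorems 3.1 and 3.2 give the price up to logarithmic factors.

We have not determined the minimax rate when $K$ grows and $d_0>1$ simultaneously. Nor have we shown that $h_{\rm poly}$ is the best polynomial-time resolution above the threshold in Remark 3.2, where a resolved part of the curve might help to resolve its neighbors. Adaptation to the class parameters is also open. The constants in the procedure were chosen for the proofs, and we report no numerical experiments.

## Appendix A Preliminaries

Write $Z=X-\mu(U)$. Since $\|\delta(u)\|\le\lambda_1M$, the vector $Z$ is centered and sub-Gaussian given $U$. In particular,
$$
\mathbb P(|\langle Z,x\rangle|>Ct\|x\|\mid U)\le2e^{-t}.\tag{A.1}
$$
Below, "with high probability" means with failure probability at most $n^{-C'}$, for any prescribed constant $C'$. Applying (A.1) to each row shows that $\|\mathbf BZ\|\lesssim\ell\|\mathbf B\|_F$ with high probability, for any fixed matrix $\mathbf B$ with polynomially many rows.

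**Lemma A.1.** *With high probability, a batch has the following properties.*

*(a) Every interval $I\subseteq[0,1]$ contains a fraction of the exposures within $\ell^2/\sqrt n$ of $|I|$. If $|I|\ge\ell^3/n$, this fraction lies in $[|I|/2,2|I|]$.*

*(b) For all $i\ne j$ and all $u,v$,*
$$
\|Z_i\|+|\langle Z_i,Z_j\rangle|\lesssim_\ell\sqrt p,\qquad|\langle Z_i,\mu(u)-\mu(v)\rangle|\lesssim_\ell1+\varrho(u,v).
$$

*(c) Take the $N$ observations with exposures in any interval. Let $\mathbf Z$ be their noise matrix, $\mathbf P$ the projection on the span of their $\mu(U_i)$, and $\mathbf H$ the off-diagonal part of $\mathbf Z\mathbf Z^\top$. Then*
$$
\|\mathbf Z\|^2\lesssim_\ell N+p,\qquad\|\mathbf Z\mathbf P\|^2\lesssim_\ell N,\qquad\|\mathbf H\|\lesssim_\ell N+\sqrt{pN}.
$$

*(d) For every $m$ and every vector $a$ with at most $2m$ nonzero entries, each equal to $\pm1/m$,*
$$
\Big|\sum_{i\ne j}a_ia_j\langle Z_i,Z_j\rangle\Big|\lesssim_\ell1+\sqrt{p/m}.
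$$

*Only (d) uses sub-Gaussianity beyond (A.1).*

*Proof.* Part (a) follows from binomial tail bounds on a grid. For the rest, condition on the exposures. Part (b) follows from (A.1), conditioning on $Z_j$ for the inner products and using a polynomially fine grid for $u,v$.

For (c) we use the matrix Chernoff inequality (Tropp, 2012). Independent vectors of polynomial dimension with $\|y_i\|^2\le B_0$ satisfy $\|\sum y_iy_i^\top\|\lesssim\|\sum\mathbb Ey_iy_i^\top\|+\ell B_0$ with high probability. After truncation this gives, for fixed $\mathbf B$,
$$
\|\mathbf Z\mathbf B^\top\|^2\lesssim N\|\mathbf B\|^2+\ell^3\|\mathbf B\|_F^2.
$$
Taking $\mathbf B=I$ and $\mathbf B=\mathbf P$ gives the first two bounds. For disjoint groups of rows, conditioning on one group gives $\|\mathbf Z_1\mathbf Z_2^\top\|\lesssim_\ell N+\sqrt{pN}$. Recursive halving writes $\mathbf H$ as a sum of $O(\ell)$ block diagonal matrices, each block consisting of one such product and its transpose. A union bound over the at most $n^2$ sets of consecutive observations completes (c).

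For (d), decoupling (Vershynin, 2018, Section 6.1) bounds the moment generating function of the sum by that of $4\langle\sum a_iZ_i,\sum a_iZ_i'\rangle$, where the $Z_i'$ are independent copies. By sub-Gaussianity, each factor may be replaced by an independent $\mathcal N(0,C\|a\|^2I_p)$ vector. The sum is therefore at most $C\|a\|^2(\sqrt{pt}+t)$ in absolute value, with probability $1-2e^{-t}$. Take $t=Cm\ell$ and a union bound. ∎

## Appendix B Proofs of main results

The lemmas in this appendix are proved in Appendix C.

### B.1 Proof of Proposition 3.1

Condition on the first half and reflect the model if necessary. Replace $\hat u(X)$ by $U$ whenever they differ by more than $h$. This changes the procedure with probability $O(n^{-9})$. Put $\varepsilon=\sqrt s(h+L_n^{-d})$. We may assume that $\varepsilon$ is less than a small constant.

The log-odds given $(X,U,V)$ is $f^*=\beta(U)^\top Z$. Hence the excess logistic risk of $f$ is $\mathcal K(f)=\mathbb E\,\mathrm{kl}(f^*,f)$, where $\mathrm{kl}$ is the Bernoulli divergence in log-odds coordinates. With $\rho(t)=\min(t^2,|t|)$, Taylor's formula gives
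$$
ce^{-|f^*|}\rho(f-f^*)\le\mathrm{kl}(f^*,f)\le(f-f^*)^2/8.
$$

*Step 1: curvature.* Write $f(x,v)=\theta_0(v)+\theta(v)^\top x$, and put
$$
\alpha=\theta_0(v)+\theta(v)^\top\mu(u),\qquad r_f(u,v)=|\alpha|+\|\theta(v)-\beta(u)\|.
$$
For fixed $u,v$ we have $f-f^*=\alpha+(\theta-\beta)^\top Z$. The second term is a symmetric mixture of two Gaussians, each with variance at least $\lambda_0\|\theta-\beta\|^2$. Thus $|f-f^*|\ge cr_f$ with probability at least $1/4$. Also $|f^*|\le C$ with probability at least $7/8$. The expected divergence is therefore at least $c\rho(r_f)$.

Let $\mathsf m(du,dv)=h^{-1}\mathbb I\{|u-v|\le3h\}\,du\,dv$ on $[0,1]^2$. Its marginal densities lie between $3$ and $6$. Given $(X,U)$, the density of a training variable $V$ lies between $(8h)^{-1}\mathbb I\{|v-U|\le3h\}$ and $(4h)^{-1}\mathbb I\{|v-U|\le5h\}$. Consequently,
$$
\int\rho(r_f)\,d\mathsf m\lesssim\mathcal K(f),\qquad Q(f):=\int r_f\,d\mathsf m\lesssim\sqrt{\mathcal K(f)}+\mathcal K(f).\tag{B.1}
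$$

For fixed $u,v$, the misclassification risk is
$$
\tfrac12\sum_\pm\Phi\Big(\frac{\pm\alpha-\theta^\top\delta/2}{\sqrt{\theta^\top\Sigma\theta}}\Big).
$$
By (C1) and (C4), its Hessian is bounded in a fixed neighborhood of the minimizer $(\alpha,\theta)=(0,\beta)$. Its excess is thus at most $C\min(1,r_f^2)$. The test variable $V$ has conditional density at most $(2h)^{-1}\mathbb I\{|v-U|\le3h\}$. Since the excess loss given $(X,U,V)$ is nonnegative, (B.1) gives $\mathcal E(\hat\psi)\lesssim\mathcal K(f_{\hat\gamma})$.

*Step 2: approximation.* Let $\tilde\theta,\tilde\mu$ be the piecewise Taylor approximations of $\beta_S,\mu_S$. Define $\tilde\gamma$ by $f_{\tilde\gamma}=\tilde\theta(v)^\top(x_S-\tilde\mu(v))$. Then $\|\tilde\gamma\|_1\le n^3$, and $r_{f_{\tilde\gamma}}\lesssim\varepsilon$ for $|u-v|\le5h$. Hence $\mathcal K(f_{\tilde\gamma})\lesssim\varepsilon^2$.

*Step 3: estimation.* We follow the contraction approach of van de Geer (2008). Each feature $F$, of the form $B_k(V)$ or $X_jB_k(V)$, satisfies $\mathbb E|F|^t\le C^tt!/L_n$. Bernstein's inequality bounds the $L^{C\ell}$ norm of the largest Rademacher average of the features by $C\sqrt{\ell/(nL_n)}$.

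The logistic loss is 1-Lipschitz. Apply symmetrization and contraction to this moment (Ledoux and Talagrand, 1991, Theorem 4.12), and take a union bound over dyadic $\ell_1$ radii between $1/n$ and $2n^3$. With high probability, for every feasible $\gamma$, the centered empirical loss difference between $\gamma$ and $\tilde\gamma$ is at most $\lambda_*(\|\gamma-\tilde\gamma\|_1+1/n)$ in absolute value. Here $\lambda_*=C\sqrt{\ell/(nL_n)}$.

Split $\Delta=\hat\gamma-\tilde\gamma$ into the intercept block $\Delta_0$ and the blocks $\Delta_S,\Delta_{S^c}$. Write $Q$ and $\mathcal K$ for their values at $f_{\hat\gamma}$. Equivalence of norms on polynomials, together with $|\mu_j|\le D$, gives
$$
\|\Delta_S\|_1\lesssim L_n\sqrt s(Q+\varepsilon),\qquad\|\Delta_0\|_1\lesssim L_n(Q+\varepsilon)+\|\Delta_S\|_1+\|\Delta_{S^c}\|_1.
$$
For $\lambda_n$ a large multiple of $\lambda_*$, the optimality of $\hat\gamma$ yields
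$$
\mathcal K\le C\varepsilon^2+\lambda_*(\|\Delta\|_1+1/n)+\lambda_n(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)\lesssim\varepsilon^2+\varepsilon Q,
$$
because $\lambda_nL_n\sqrt s\lesssim\varepsilon$. Now (B.1) and the smallness of $\varepsilon$ imply $\mathcal K\lesssim\varepsilon^2$. ∎

### B.2 Proofs of the upper bounds

Put $m_0=10^8$, and let $C_1$ be a sufficiently large constant.

**Lemma B.1.** *Let $\ell^{C_1}\Omega/n\le R\le\Omega$ and $u_0\in[0,1]$. In a batch satisfying Lemma A.1, let $\mathcal N$ be any set with*
$$
\{i:\varrho(U_i,u_0)\le17R\}\subseteq\mathcal N\subseteq\{i:\varrho(U_i,u_0)\le19R\}.
$$
*Build $\hat\varrho$ from $\mathcal N$ in one of two ways:*

- *the spectral estimator, assuming $R\ge\ell^{C_1}\{\sqrt K+(pK\Omega/n)^{1/5}\}$;*
- *the search estimator with $m_0\le m\le m_R$, assuming $R\ge\ell^{C_1}\{1+(p/m)^{1/4}\}$.*

*Then there is a set $\mathcal G$, containing an independent $(U,X)$ with probability at least $1-n^{-20}$, with the following property. If $(u,x),(u',x')\in\mathcal G$ and $\varrho(u,u_0),\varrho(u',u_0)\le16R$, then $|\hat\varrho(x,x')-\varrho(u,u')|\le R/2$.*

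**Lemma B.2.** *If the conditions on $R$ in Lemma B.1 hold at every scale $R\ge R_*$, then (2.2) is $h$-accurate for some $h\lesssim R_*/\omega+\ell^2/\sqrt n$.*

**Lemma B.3.** *Let $K$ be fixed and $\ell^{C_1}(\omega^{-1}+n^{-1})\le b_0\le1$. Suppose that $\mu$ is continuously differentiable, with $\|\mu'(u)-\mu'(v)\|\le\omega$ for $|u-v|\le b_0$. If the bound in Lemma B.2 is at most $b_0/36$, then a polynomial-time refinement of (2.2) is $h$-accurate with*
$$
h\lesssim_\ell\omega^{-1}+\sqrt{p/(n\omega^4b_0^3)}+n^{-1/2}.
$$

In each case below we combine the accuracy bound with Proposition 3.1. If the required $R_*$ exceeds $\Omega$, the claimed bound is trivial.

*Theorem 3.2.* Use the search estimator with $m=m_R\asymp nR/(\ell\Omega)$. Lemma B.1 allows $R_*\asymp_\ell1+\Omega/n+(p\Omega/n)^{1/5}=\omega h_{\rm irr}$.

*Theorem 3.3.* The spectral estimator allows $R_*\asymp_\ell\Omega/n+\sqrt K+(pK\Omega/n)^{1/5}$. The search estimator with constant $m=m_0$ allows $R_*\asymp_\ell\Omega/n+p^{1/4}$. Both take polynomial time. Evaluating all $\hat d_k(x)$, scale by scale, requires one local estimate per landmark.

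If the training exposures are known, take $m=m_R$ and search only over sets of $m$ consecutive observations. There are at most $n$ such sets, and the proof of Lemma B.1 uses maximality only against them.

*Theorem 3.1.* The spectral estimator gives accuracy $h'=\ell^C(\omega^{-1}+h_0+n^{-1/2})$, where we may take $C\ge C_1$. If $b\lesssim h'$, then $h'\lesssim_\ell h_{\rm reg}+n^{-1/2}$, which suffices.

Otherwise $d_0>1$. Within distance $b$ of $u$, the Taylor polynomial of $\mu'$ at $u$ has error at most $D\sqrt p\,b^{d_0-1}=D\omega$. It is therefore bounded there by $(K+D)\omega$, and by norm equivalence its derivative is $O(\omega/b)$. For $|u-v|\le tb$ with $t\le1$, we obtain
$$
\|\mu'(u)-\mu'(v)\|\lesssim\omega(t+t^{d_0-1}).
$$
Lemma B.3 applies with $b_0=cb$ and gives the claim.

*Corollary 4.1.* Given $U$, the variable $\langle\mathbf B,XX^\top-\Gamma(U)\rangle$ is the sum of a centered Gaussian quadratic form, a conditionally Gaussian linear form and a bounded variable. Since $\|\mu\|+\|\delta\|+\|\Sigma\|\lesssim1$, each has sub-exponential norm $O(\|\mathbf B\|_F)$. Thus (A.1) holds for $XX^\top$.

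The spectral case of Lemmas B.1–B.3 uses only centered noise satisfying (A.1), condition (C2), the inequalities on $\varrho$ in (C5), and polynomial bounds on the dimension and on $\Omega$. It therefore applies with $(X,\mu,p)$ replaced by $(XX^\top,\Gamma,p^2)$ and $A=K$. The initial accuracy is $\lesssim_\ell p^{-1/2}+n^{-1/5}$, and refinement improves it to $\lesssim_\ell p^{-1/2}+n^{-1/2}$. If the hypotheses of Lemma B.3 fail, then $p\lesssim_\ell1$ and the conclusion is trivial. ∎

### B.3 Proofs of the minimax lower bounds

We construct a curve that consists of a known staircase and an unknown spline. On each plateau of the staircase, the spline supplies the separation required by (C5).

Let $q=\lceil d_0\rceil+2$, and let $B_k(u)=B_*(Lu-k)$, where $B_*$ is the cardinal B-spline supported on $[0,q]$. Choose disjoint coordinate sets $S,\mathcal H,\mathcal H'$ of sizes $s,p_1,p_1$, with $p_1=\lfloor p/4\rfloor$. Fix a smooth nondecreasing $\chi$ that vanishes on $[0,1]$ and satisfies $\chi(x+2)=\chi(x)+2$.

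Set $\Sigma=I$, $\beta=\mathbf 1_S/\sqrt s$, and
$$
\mu_j(u)=\begin{cases}\sigma u/\sqrt s,&j\in S,\\ 2\omega w\,\chi(u/w)/\sqrt{p_1},&j\in\mathcal H',\\ \epsilon\sum_k\xi_{jk}B_k(u),&j\in\mathcal H.\end{cases}\tag{B.2}
$$
The other entries are zero. The $\xi_{jk}$ are independent random signs, and $\epsilon=C_2\omega w/\sqrt{p_1}$. The *plateaus* are the intervals $[2iw,(2i+1)w]\subseteq[0,1]$. For $w\le1$ their total length is at least $1/4$.

**Lemma B.4.** *There are constants $C_2$ and $C_3\ge1$, depending only on $d_0$, with the following property. Assume (C6), $\sigma\le\min(\sqrt s,\omega)$, $w\le1$, $4/w\le L\le n^C$, and*
$$
C_3wL\le K,\qquad C_3\omega wL^{d_0}\le\sqrt p.\tag{B.3}
$$
*Then $\epsilon\le1$, and (B.2) belongs to $\mathcal P$ with probability at least $1-e^{-cp}$.*

**Lemma B.5.** *Let $I=[a,a+g]$ with $\sigma g\le1$, and let $X^{(v)}=X+(\sigma v-\beta^\top X)\beta$. For a rule $\psi$, put*
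$$
\tilde u=a+\int_I\mathbb I\{\psi(X^{(v)})=0\}\,dv.
$$
*Under (B.2), the excess risk of $\psi$ given $U=u\in I$ is at least $c\sigma^2\,\mathbb E[(\tilde u-u)^2\mid U=u]$.*

Let $P_u$ be the joint law of the training sample, its exposures and the $\mathcal H$-coordinates of $X_{\rm new}$, given $U_{\rm new}=u$ and averaged over the signs.

**Lemma B.6.** *If $\epsilon\le1$, then*
$$
\mathrm{KL}(P_u,P_{u+g})\lesssim\min(1,L^2g^2)\,\omega^2w^2\min\Big\{1,\frac{\omega^2w^2}p\Big(1+\frac nL\Big)\Big\}.
$$

**Lemma B.7.** *Under (C6), the minimax excess risk is $\gtrsim\mathfrak r(0)$ even when all exposures are observed.*

Suppose that $\omega^{-1}\lesssim g\le w/2$, and that $\mathrm{TV}(P_u,P_{u+g})\le1/2$ for all $u$ in the first half of each plateau. Take $\sigma=\min(\sqrt s,\omega,1/g)$ and apply Lemma B.5 with $I=[u,u+g]$. The estimator $\tilde u$ does not depend on $\beta^\top X$. All other components outside $\mathcal H$ have the same law at both endpoints. Hence the two mean squared errors of $\tilde u$ sum to at least $g^2/4$. Integrating over $u$ and removing the prior mass $e^{-cp}$ outside $\mathcal P$ gives
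$$
\mathcal R_n^{\rm tr}\gtrsim\sigma^2g^2\asymp\min(1,sg^2).
$$
In view of Lemma B.7, it remains to choose $w$, $L$ and $g\asymp\min(1,h)$.

*Theorem 3.1.* By Lemma B.7 we may assume $h_{\rm reg}\ge n^{-1/2}$. Take
$$
w=\min\{1,\max(Cb,h_0,\omega^{-1})\},\qquad L=4/w,\qquad g=c\min(1,h_{\rm reg}).
$$
For $C$ large and then $A_0$ large, $Cb\le1$ and (B.3) holds. Since $nw\gtrsim1$, Lemma B.6 bounds the divergence by a constant times
$$
g^2\min\{\omega^2,w^3/h_0^5\}\lesssim g^2/h_{\rm reg}^2.
$$
Indeed, $h_{\rm reg}\le2/\omega$ if $h_0\le1/\omega$, and $w\le\max(Cb,h_0)$ otherwise. Pinsker's inequality finishes the proof for small $c$.

*Theorem 3.2.* Take $w=c\min(1,h_{\rm irr})$ and $L=K/(C_3w)$, which satisfy (B.3) when $d_0=1$. Choose $g\in[w/4,w/2]$ with $Lg$ an integer. We distinguish the largest term of $h_{\rm irr}$.

- If it is $1/\omega$, Lemma B.6 bounds the divergence by $Cc^2$.
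- If it is $t=K^{1/5}h_0$, then $\omega^4t^4/p=K/(nt)\le1$. The divergence is $\lesssim\omega^4w^4/p+n\omega^4w^5/(pK)\lesssim c^4$.
- If it is $K/n$, then $n/L\lesssim c$. With probability $1-O(c)$, no training exposure lies within $q/L$ of $u$ or $u+g$. On this event the new $\mathcal H$-coordinates are independent of the training data. They have the same law at both points because $Lg$ is an integer.

In each case the total variation is at most $1/2$ for small $c$. ∎

### B.4 Proof of Theorem 3.4

Use (B.2) with $w=\sigma=1$ and $L=K/C_3$, so that Lemma B.4 applies. Part 2 follows from Lemma B.5 with $I=[0,1]$, evaluating the integral at $n$ uniform random points.

For part 1, give the new observation index $0$. Condition on all labels and all coordinates outside $\mathcal H$. The $U_i$ are then independent, with densities proportional to $e^{ut_i-u^2/2}$ on $[0,1]$, where $t_i=\beta^\top X_i-Y_i+1/2$. These densities are at most $C(1+|t_i|)$. With probability at least $1/2$, they are all at most $\ell\le T$, and $|t_0|\le2$, so that $\operatorname{Var}(U_0)\gtrsim1$. We work on this event.

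We use Theorem 2.2 of Schramm and Wein (2022). Suppose that a random vector is observed in independent standard Gaussian noise. Then every estimator of degree at most $T$ of a scalar $x$ has mean squared error at least
$$
\operatorname{Var}(x)-\sum_{1\le|\alpha|\le T}\kappa_\alpha^2/\alpha!,
$$
where $\kappa_\alpha$ is the joint cumulant of $x$ and the signal entries with multiplicities $\alpha$. Here $x=U_0$ and the entries are $\mu_j(U_i)$, $j\in\mathcal H$.

View $\alpha$ as a bipartite multigraph with $t$ edges, $r$ rows and $r'$ columns. By independence, $\kappa_\alpha=0$ unless the graph is connected and contains row $0$. By sign symmetry, every column must also have even degree. Thus
$$
r'\le t/2,\qquad r-1+r'\le t.\tag{B.4}
$$

Expand the cumulant by assigning to each edge $(i,j)$ a spline $k$ and a cell $I_a=[a/L,(a+1)/L)$ in its support. The edge then carries the variable $\epsilon\xi_{jk}B_k(U_i)\mathbb I\{U_i\in I_a\}$. Group the used cells into maximal clusters in which successive indices differ by at most $q$. At most $(2L)^z(q^2t^2)^t$ assignments have $z$ clusters.

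Different clusters involve different signs. An assignment therefore contributes zero unless the incidence graph of rows and clusters is connected. In that case it uses at least $r+z-1$ distinct pairs of a row and a cell.

A moment that contains two different cells for one row vanishes. In any other moment, each pair contributes a factor at most $\min(1,T/L)$. So each product of moments in the moment–cumulant formula is at most $(\epsilon T)^tL^{-(r+z-1)}$ in absolute value. The absolute coefficients in that formula sum to at most $(t+1)^{t+1}$. Summing over assignments gives
$$
|\kappa_\alpha|\le(CT^4\epsilon)^tL^{1-r}.
$$

At most $n^{r-1}p^{r'}t^{2t}$ graphs have given $(t,r,r')$. Put $\nu=\max(1,n/L^2)\le p$. By (B.4), $(n/L^2)^{r-1}p^{r'}\le(\nu p)^{t/2}$. Hence
$$
\sum_{1\le|\alpha|\le T}\kappa_\alpha^2\le\sum_{t\ge1}\big(CT^{10}\epsilon^2\sqrt{\nu p}\big)^t.
$$
Finally, $\epsilon^4\nu p\asymp\omega^4\max(1,n/K^2)/p\le cT^{-20}$. For small $c$ the sum is less than $\operatorname{Var}(U_0)/2$. ∎

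## Appendix C Deferred proofs of Appendix B

### C.1 Proof of Lemma B.1

Call $u$ *central* if $\varrho(u,u_0)\le16R$. For central $u$ and $m\le m_R$, let $J_u$ index the $m$ exposures nearest to $u$. By Lemma A.1(a), $\varrho(U_i,u)\le\eta R$ for $i\in J_u$, so $J_u\subseteq\mathcal N$. By Lemma A.1(b),
$$
|\hat\tau_i-\|Z_i\|^2|\le(38R)^2+\ell^C(R+\sqrt p).\tag{C.1}
$$

*Search estimator.* Let $\nu_J$ be the average of $\mu(U_i)$ over $J$. Expanding the quadratic form and using Lemma A.1(b), (d) and (C.1), we get, for all $J,J'$,
$$
|G(J,J')-\|\nu_J-\nu_{J'}\|^2|\le2(38R)^2/m+\ell^C(R+\sqrt{p/m})\le\eta^2R^2.\tag{C.2}
$$
The points $\nu_J$, $J\in\mathcal J$, are therefore more than $2\eta R$ apart. Maximality applied to $J_u$ shows that each central $\mu(u)$ is within $(1+\sqrt{10})\eta R$ of one of them.

We bound $|\mathcal J|$ by Maurey's sampling argument. Average $k_0=(19/\eta)^2$ independent draws from $\{\mu(U_i):i\in J\}$. The mean squared distance of this average from $\nu_J$ is at most $\eta^2R^2$. So some average of $k_0$ batch means lies within $\eta R$ of $\nu_J$. Different members of $\mathcal J$ need different averages, whence $|\mathcal J|\le n^{k_0}$.

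Lemma A.1(b) and (d) give $\|\bar Z_J\|^2\lesssim_\ell1+p/m$. For a new observation with central exposure $u$, (A.1) then gives, with probability $1-n^{-20}$,
$$
\max_{J\in\mathcal J}|\langle Z,\mu(u)-\bar X_J\rangle|\lesssim_\ell R+\sqrt{p/m}.
$$
Let $\mathcal G$ impose this inequality for central $u$. On $\mathcal G$, the expansion used for (C.2) shows that (2.1) is within $\eta^2R^2$ of $\|Z\|^2+\|\mu(u)-\nu_J\|^2$. Hence $\|\mu(u)-\nu_{J(x)}\|\le5\eta R$. With (C.2), the error of $\hat\varrho$ is at most $11\eta R$.

*Spectral estimator.* Put $m=m_R$ and $N=76n_1R/\omega$. The exposures in $\mathcal N$ lie in an interval containing at most $N$ observations. Let $\mathbf P$ be the projection of Lemma A.1(c) for that interval. The bounds in that lemma pass to submatrices, so they hold for $\mathcal N$ however it was selected. For large $C_1$, our assumptions make
$$
\vartheta/(N+\sqrt{pN}+R^2)
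$$
larger than any prescribed power of $\ell$.

Let $\mathbf M,\mathbf Z$ be the centered mean and noise matrices, and put $\mathbf W=\mathbf M+\mathbf Z\mathbf P$. Then $\mathbf X\mathbf X^\top=\mathbf W\mathbf W^\top+\mathbf Z\mathbf Z^\top-\mathbf Z\mathbf P\mathbf Z^\top$. Lemma A.1(c) and (C.1) imply
$$
\Pi\mathbf G\Pi=\mathbf W\mathbf W^\top+\mathbf E,\qquad\|\mathbf E\|+\|\mathbf Z\mathbf P\|^2=o(\vartheta).\tag{C.3}
$$
Since $\|\mathbf F\|^2\le1/\vartheta$, it follows that $\|\mathbf F\mathbf W\|\le1+o(1)$.

For central $u,u'$, put $\Delta=\mu(u)-\mu(u')$ and $a=(\mathbf 1_{J_u}-\mathbf 1_{J_{u'}})/m$. Then $\Pi a=a$, $\ \vartheta\|a\|^2\le2\eta^2R^2$ and $\|\Delta-\mathbf W^\top a\|\le3\eta R$. Moreover,
$$
\mathbf F\mathbf W\mathbf W^\top a=\Lambda^{1/2}\mathbf Q^\top a-\mathbf F\mathbf Ea,\qquad\|\Lambda^{1/2}\mathbf Q^\top a\|^2\ge\|\mathbf W^\top a\|^2-2\vartheta\|a\|^2,
$$
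and $\|\mathbf F\mathbf Ea\|=o(R)$. Together these give $\big|\|\mathbf F\mathbf W\Delta\|-\|\Delta\|\big|\le10\eta R$. By Lemma A.1(b) and (c),
$$
\|\mathbf F(\mathbf X-\mathbf W)\Delta\|\le\vartheta^{-1/2}(\|\mathbf Z\Delta\|+\|\mathbf Z\mathbf P\Delta\|)\le\ell^CR\sqrt{N/\vartheta}\le\eta R.
$$

It remains to bound the noise of a new observation. By (C.3), $\Pi\mathbf G\Pi\preceq2\mathbf M\mathbf M^\top+\vartheta I/2$. Hence $\mathbf F$ has at most $4\|\mathbf M\|_F^2/\vartheta\lesssim N/m$ rows. Since $\mathbf X\mathbf X^\top=\Pi\{\mathbf G+\operatorname{diag}(\hat\tau_i)\}\Pi$,
$$
\|\mathbf F\mathbf X\|_F^2\lesssim_\ell\frac Nm\Big(1+\frac p\vartheta\Big)=\eta^2R^2\Big(\frac N\vartheta+\frac{pN}{\vartheta^2}\Big).
$$
By (A.1), the set $\mathcal G=\{(u,x):\|\mathbf F\mathbf X(x-\mu(u))\|\le\eta R\}$ has the required probability. On it the total error is at most $13\eta R$. ∎

### C.2 Proof of Lemma B.2

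There are at most $\log_2n$ scales, so enough batches are available. At most $n$ sets from Lemma B.1 occur, and we call their intersection $\mathcal G$. Each batch is independent of the sets built before it is used. With probability $1-n^{-17}$, every batch satisfies Lemma A.1 and every observation lies in all the earlier sets.

*Step 1: distances.* We claim that at each scale, for $(u,x)$ in the sets built so far,
$$
|\hat d_k(x)-\min\{\varrho(u,U_k),20R\}|\le R.\tag{C.4}
$$
This is clear for $R=\Omega$. If it holds at scale $R$, then $\mathcal N_k$ satisfies the inclusions of Lemma B.1 with $u_0=U_k$.

By Lemma A.1(a), every exposure is within $\varrho$-distance $R$ of a landmark. So the landmark $k$ chosen for $k'$ has $\varrho(U_k,U_{k'})\le3R$. If $\hat d_k(x)\le14R$, then $u$ and $U_{k'}$ are central and Lemma B.1 applies. Otherwise $\varrho(u,U_{k'})>10R$. In both cases (C.4) holds at scale $R/2$.

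It follows that
$$
\varrho(u,u')\le R\ \Longrightarrow\ x\sim_Rx'\ \Longrightarrow\ \varrho(u,u')\le8R.
$$

*Step 2: ordering.* Put $g=8R'/\omega$ and $g'=g+\ell^2/\sqrt n$. We may assume $g'\le1/20$, since the claim is otherwise trivial. Fix $(u,x)\in\mathcal G$.

The deleted vertices have exposures within $g$ of $u$, and they include the vertex nearest to $u$. If an edge has $U_i\le u\le U_j$, then (C5) gives $\varrho(U_i,u)\le8AR_*\le R'$, so $i$ is deleted. Every remaining component therefore lies on one side of $u$.

Vertices that are consecutive in the true order are adjacent. Hence those in $[0,u-g)$ are connected, and so are those in $(u+g,1]$. One of these groups holds a fraction at least $1/2-g'$ of the batch. A component meeting neither holds at most $g'$. Thus the largest component contains one of the groups.

Call $x$ *left* if the largest component lies to the right of $u$. Then
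$$
\{i:U_i\le u\}\subseteq\mathcal D(x)\subseteq\{i:U_i\le u+g\}.
$$
So $|\mathcal D(x)|/n_1$ is within $g'$ of $u$. The set $\mathcal D(x)$ contains the leftmost vertex, and its exposures are at most $1/2+3g'$. Symmetric statements hold for *right* points.

The leftmost vertex has $|\mathcal D|\le g'n_1$, so the same is true of $i_0$. After a reflection, $X_{i_0}$ is left, and the exposures in $\mathcal D(X_{i_0})$ are at most $3g'$. This set meets $\mathcal D(x)$ exactly when $x$ is left. Hence $|\hat u(x)-u|\le g'$. ∎

### C.3 Proof of Lemma B.3

Put $t=1/\lceil8/b_0\rceil$, so that $\hat u$ has error at most $t/4$. Consider the windows $W=[a,a+8t]\subseteq[0,1]$ with $a\in t\mathbb Z$. For $u,v\in W$, we have $\langle\mu'(u),\mu'(v)\rangle\ge\omega^2/2$.

In a new batch, let $J_-$ and $J_+$ index the observations with $\hat u$ in $[a+t,a+2t]$ and $[a+6t,a+7t]$. Both sets have order $n_1t$ elements. Their exposures lie in $W$, and the two groups are at least $3t$ apart. Put $v_W=\bar X_{J_+}-\bar X_{J_-}$. Lemma A.1(b) and (c) give, for $u<u'$ in $W$,
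$$
\langle v_W,\mu(u')-\mu(u)\rangle\ge\omega^2t(u'-u)-\ell^C,\qquad\|v_W\|\lesssim_\ell\omega t+\sqrt{p/(nt)}.
$$
A new observation has $|\langle v_W,Z\rangle|\lesssim\ell\|v_W\|$ for all $W$, with high probability. Projection on $v_W$ therefore orders correctly any two such observations in $W$ whose exposures differ by more than $\ell^C\{\omega^{-1}+\sqrt{p/(n\omega^4t^3)}\}$.

Now compare $x$ with each point of another batch. If their values of $\hat u$ differ by more than $2t$, use that order. Otherwise use $v_W$ for a window containing $[\hat u(x)-3t,\hat u(x)+3t]\cap[0,1]$. The refined estimate is the fraction of the batch judged to precede $x$. Lemma A.1(a) gives its accuracy. ∎

### C.4 Proofs of Lemmas B.4–B.7

*Lemma B.4.* The B-splines are nonnegative, sum to one and reproduce linear functions, and at most $q$ are nonzero at any point. Hence
$$
\|(B_k(u)-B_k(v))_k\|\asymp\min(1,L|u-v|).
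$$
The lower bound follows from linear reproduction when $L|u-v|\le q$, and from disjoint supports otherwise.

By Hoeffding's inequality and $p\ge\ell^2$, with probability $1-e^{-cp}$ we have $|p_1^{-1}\sum_j\xi_{jk}\xi_{jk'}|\le1/(4q)$ for all $k\ne k'$. On this event the distance contributed by $\mathcal H$ is of order $C_2\omega w\min(1,L|u-v|)$. For large $C_2$, it is at least $\omega|u-v|$ whenever $|u-v|\le2w$. For $|u-v|\ge2w$, the block $\mathcal H'$ contributes at least $\omega|u-v|$.

The blocks $S$ and $\mathcal H'$ are $O(\omega)$-Lipschitz, so
$$
\varrho(u,v)\asymp\omega|u-v|+\omega w\min(1,L|u-v|).
$$
The right side increases with $|u-v|$, which gives bounded turning with a constant depending only on $d_0$. The Lipschitz constant is $O(\omega wL)$. The entries outside $S$ have Hölder norm $O(\omega wL^{d_0}/\sqrt p)$, and so does the constant $\epsilon$. Now (B.3) gives the remaining conditions. ∎

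*Lemma B.5.* Condition on the randomness of $\psi$ and on the component of $X$ orthogonal to $\beta$. The remaining variable $t=\beta^\top X$ has law $\mathcal N(\sigma u\pm1/2,1)$. For $|t-\sigma u|\le1$, the two class densities differ by at least $c|t-\sigma u|$.

Let $E\subseteq I$ be the set where $\psi(X^{(v)})\ne\mathbb I\{v\ge u\}$. The excess risk is at least
$$
c\sigma^2\int_E|v-u|\,dv\ge c\sigma^2|E|^2/4,
$$
and $|\tilde u-u|\le|E|$. ∎

*Lemma B.6.* The training law does not depend on $u$, and given the training data the new $\mathcal H$-coordinates are independent. Fix one coordinate $j$. Write $\mathbb E_*$ for posterior expectation and put $\tau=\min(1,Lg)$. With $\phi$ the standard normal density, the predictive density is
$$
f_u(x)=\phi(x)\,\mathbb E_*e^{x\mu_j(u)-\mu_j(u)^2/2}\ge\phi(x)e^{-|x|-1/2}.
$$
We have $|\mu_j|\le\epsilon\le1$ and $|\mu_j(u)-\mu_j(u+g)|\lesssim\epsilon\tau$. Taylor's formula gives
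$$
|f_u-f_{u+g}|/\phi\le|x|\,\big|\mathbb E_*[\mu_j(u)-\mu_j(u+g)]\big|+C\epsilon^2\tau(1+x^2)e^{|x|}.
$$
The expected $\chi^2$ divergence is therefore $\lesssim\epsilon^2\tau^2\{\max_k\mathbb E(\mathbb E_*\xi_{jk})^2+\epsilon^2\}$.

By Pinsker's inequality, $\mathbb E(\mathbb E_*\xi_{jk})^2$ is at most twice the mutual information between $\xi_{jk}$ and the training data. Revealing the other signs bounds this by $\epsilon^2\,\mathbb E\sum_iB_k(U_i)^2\le\epsilon^2n/L$. It is also at most one. Summing over $j$ proves the lemma. ∎

*Lemma B.7.* We use a wedge argument of the kind in Cai and Zhang (2019). Take $\Sigma=I$, and let $\mu$ be a known line of speed $\omega$ spread evenly over $\mathcal H'$. Put $\beta_1=1$ and
$$
\beta_j(u)=\rho_0\sum_{k=0}^{L-1}\xi_{jk}\varphi(Lu-k),\qquad2\le j\le s,
$$
where $S=\{1,\dots,s\}$, $\varphi$ is a smooth bump on $[0,1]$, $L=\lceil n^{1/(2d+1)}\rceil$ and $\rho_0=c\min(L^{-d},s^{-1/2})$. These models belong to $\mathcal P$.

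At a fixed $u$, two such directions $\beta,\beta'$ make an angle $t\asymp\|\beta-\beta'\|$. In the plane they span, their oracle rules disagree on a wedge of angle $t$. On its middle third, at radii between $1/2$ and $1$, the class densities differ by at least $ct$ under both models. So the two conditional excess risks of any rule sum to at least $c\|\beta-\beta'\|^2$.

Given a rule, let $\hat\beta(u)$ be the candidate direction under which its conditional excess risk is smallest. The true excess risk is then at least $c\int\|\hat\beta-\beta\|^2du$. Changing one sign changes the training law by divergence $O(n\rho_0^2/L)=O(c^2)$. Assouad's lemma gives $\sup\mathbb E\int\|\hat\beta-\beta\|^2du\gtrsim s\rho_0^2\asymp\mathfrak r(0)$. ∎
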